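# A Short Proof that Optimal Pattern Discovery for Structured Probabilistic Inference is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

Probabilistic Relational Models (PRM) describe a large Bayesian network as a system of instances of classes, and Structured Inference saves work by computing once per class. More can be saved by turning recurring groups of instances into new classes. Torti, Gonzales and Wuillemin proved that choosing these groups optimally is NP-hard, even when the network is a chain of variables with eight values. We give a shorter proof in the same cost model, where an elimination is charged the size of the table it sums over. The proof reduces from Max Cut and replaces their exchange arguments by a single count. It uses a chain of variables with five values. A small change in the construction extends the theorem to chains of Boolean variables.

*Keywords:* Probabilistic Relational Models; structured inference; NP-hardness; Max Cut.

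## 1. Introduction

Large Bayesian networks (BN) [1] are often built from many copies of the same components. Object-oriented languages such as Probabilistic Relational Models (PRM) [2, 3] record this repetition by declaring each component as a class. Structured Inference then eliminates the internal variables of a class once and reuses the result in all its instances.

Torti, Gonzales and Wuillemin [4] proposed to create further classes from groups of instances that recur in the network. Their main theorem says that finding the best such classes is NP-hard. Their proof, the only one we know of, encodes Vertex Cover in a chain by means of three families of gadgets, two of which are repeated 40 and 15 times. Many subpatterns of these gadgets can be profitable. An arbitrary solution must therefore be brought to a normal form, through a series of exchange arguments, before a cover can be read from it.

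In this paper, we use a chain in which only one kind of pattern can be profitable. When variables have $H$ values, a shared elimination costs $H^3$ and an ordinary one costs $H^2$, so a pattern pays only if it is used more than $H$ times. In our chain, the only repeated patterns of two or more instances are the oriented edges of a graph, and each occurs exactly $H+1$ times. An edge thus pays only if all its occurrences are substituted, and the edges for which this happens lie in a cut. This applies directly to every solution, with no normal form.

The ingredients have earlier sources. From [4] we keep the encoding of a word as a chain of instances and the comparison of $H^3$ with $H^2$. Separating gadgets by letters used only once is standard in hardness proofs for compression [5, 6]. The link between cuts and sets of pairwise non-consecutive arcs appears in Chvátal and Ebenegger [7], and Jeż [8] uses cuts to select non-overlapping pairs of letters. Kozma and Voderholzer [9] reduce Max Cut in cubic graphs to optimal pair encoding.

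The closest construction is due to Kastreva, Whittington, Komm and Pimentel [10]. To prove that tokenisation is hard to approximate, they write all the three-vertex walks of a blown-up cubic graph in one string, which they encode in binary. Our first word is such a list of walks, without the blow-up or the encoding, and we claim no novelty for it. Our contributions are the short proof that it yields for PRMs once the domain size is matched to the number of occurrences, and the extension to Boolean variables. No result of [4–10] is used in the proofs.

Section 2 recalls PRMs, and Section 3 recalls Structured Inference and its cost. Section 4 states the problem and the results, and Section 5 concludes. The proofs are in the appendix, Section 6.

## 2. Description of Probabilistic Relational Models

We use the framework of [4] and recall only what is needed.

**Definition 1 (Class, interface).**

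- *A* class *consists of attributes, which are random variables, and of reference slots, which give access to the attributes of other objects. Each attribute has a conditional probability table (CPT). Its parents lie in the class or are reached through a slot.*
- *An* interface *lists attributes and slots without any CPT. A class* implements *the interface if it contains them. A slot whose range is an interface may point to an instance of any class implementing it.*

**Definition 2 (System, ground BN, boundary graph).** *A* system *is a finite set of instances, i.e., copies of classes, with all their slots bound. Their attributes and CPTs form the* ground BN. *The* boundary graph *has the instances as nodes. Two instances are adjacent when one contains a parent of an attribute of the other, and the edge is labeled by these parents.*

An attribute is *inner* if it has no child outside its own instance, and *outer* otherwise.

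## 3. Structured Inference

Variable Elimination works on a pool of tables, initially the CPTs. To eliminate a variable $X$, it replaces the tables that mention $X$ by their product summed over $X$. Operations are counted as in [4, Section 8]: the *cost* of this step is the number of entries of the product. A step involving $d$ variables with $H$ values each thus costs $H^d$.

In the absence of evidence, Structured Inference eliminates all the variables in two phases.

1. *Class level.* For each class used in the system, the inner attributes are eliminated once, and all instances of the class receive the result.
2. *Instance level.* The remaining variables are eliminated one at a time.

All the tables that mention an inner attribute belong to its instance. A run of Structured Inference is therefore a run of Variable Elimination on the ground BN, in which the copies of a class-level step are paid for only once.

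## 4. Pattern Discovery: Problem and Complexity

Merging adjacent instances can turn outer attributes into inner ones, and so move work to the class level.

**Definition 3 (Dynamic class, substitution).** *A* dynamic class *is a compound of linked classes, together with its set of outer attributes, called its* boundary. *A* match *is a connected group of instances in the boundary graph that has the same classes, internal links and boundary. A* substitution *replaces a match by one instance of the dynamic class.*

Not every match has to be substituted. Since the ground BN must be preserved, the chosen matches obey the following rule.

**Rule 1.** *Substituted matches are pairwise disjoint.*

The first proposition is the theorem of [4], including the restriction to chains with bounded domains that their proof provides.

**Proposition 1.** *The problem below is NP-hard, even when each class of the input has one attribute and the ground BN is a chain of variables with five values.*

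**Instance:** *A PRM with its boundary graph, and an integer $K\ge 0$.*

**Question:** *Can dynamic classes and substitutions be chosen so that Structured Inference eliminates all the variables in fewer than $K$ operations?*

The choice of an elimination order plays no part in this hardness. The lower bound in the proof holds for every order, and the upper bound simply follows the chain. The same argument, applied to a more compact word, reaches the smallest nontrivial domain size.

**Proposition 2.** *The problem remains NP-hard when each class of the input has one attribute and the ground BN is a chain of Boolean variables.*

## 5. Conclusion

Optimal pattern discovery is hard on Boolean chains, even when every profitable pattern consists of just two instances. On the chains constructed here, the best possible saving is exactly $H^2$ times the size of a maximum cut. As in [4], the number of classes grows with the input. The case of a fixed set of classes is not addressed.

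## 6. Appendix: proofs

**Proof of Proposition 1:** We reduce from Max Cut in cubic graphs, which is NP-complete [11] (see also [12]).

**Instance:** A simple graph $G=(V,E)$ with $n$ vertices, all of degree 3, and an integer $0\le k\le |E|$.

**Question:** Is there a set $S\subseteq V$ with at least $k$ edges between $S$ and $V\setminus S$?

### Definition of a PRM related to the Max Cut problem

An *arc* is a word $uv$ with $\{u,v\}\in E$. A *walk* is a word $uvw$ such that $uv$ and $vw$ are arcs, where $w=u$ is allowed. Let $p_1,\dots,p_{9n}$ be all the walks and let $z_0,\dots,z_{9n}$ be distinct new letters. Set $H=5$ and

$$W=z_0\,p_1\,z_1\,p_2\,z_2\cdots p_{9n}\,z_{9n}.\tag{1}$$

A *factor* is a block of consecutive letters. We use only three properties of $W$:

- **(a)** Its first and last letters each occur only once.
- **(b)** Every arc occurs exactly $H+1$ times, and no other factor of length at least 2 is repeated.
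- **(c)** Any two arcs $uv$ and $vw$ have overlapping occurrences.

Property (a) is clear, and the walk $uvw$ gives (c). For (b), every arc begins three walks and ends three walks. Any other factor of length at least 2 contains some $z_i$ or is a whole walk, so it occurs once.

Let $\mathcal I$ be an interface with a single attribute, which has $H$ values. For each letter, create a class that implements $\mathcal I$ and has no other attribute. The class of $z_0$ has no slot. Every other class has one slot of range $\mathcal I$, which supplies the parent of its attribute. Give the classes distinct CPTs: for example, $z_0$ is uniform, and the $j$-th other class copies its parent with probability $1/(j+1)$ and draws a uniform value otherwise.

The system has one instance for each position of $W$, of the class of the letter there, with its slot bound to the preceding instance. It is built in polynomial time. Its boundary graph is a path, so matches are occurrences of factors. Its ground BN is a chain $X_1\to\dots\to X_N$, where $N=|W|$.

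Eliminating a variable from a chain leaves a chain, because the new table links the neighbors of that variable. The step costs $H^3$, $H^2$ or $H$ according to whether the variable has two, one or no remaining neighbors. The last case occurs only at the final step. Define

$$\Delta(k)=H+(N-1-k)H^2,\qquad K=\Delta(k)+1.$$

### 1. Proof that $G$ has a cut of size $\ge k$ $\Rightarrow$ some solution costs $\le\Delta(k)$

Take $k$ edges of the cut and write them as arcs $uv$ with $u\in S$ and $v\notin S$. No letter both ends one of these arcs and begins another, so all their occurrences are disjoint. By (a) and (b), the $H+1$ occurrences of such an arc $uv$ avoid the ends of $W$. They are thus matches of one dynamic class, whose boundary is the attribute of $v$. Substitute them all.

Each of these $k$ classes removes $H+1$ variables at cost $H^3$. Eliminate the remaining chain from right to left. The total cost is

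$$kH^3+\bigl(N-k(H+1)-1\bigr)H^2+H=\Delta(k).$$

### 2. Proof that some solution costs $\le\Delta(k)$ $\Rightarrow$ $G$ has a cut of size $\ge k$

Take any substitutions and any elimination order. We compare the cost with $\Delta(0)$, which charges $H$ for the final variable and $H^2$ for each other one. A step that removes only one ground variable costs at least its charge.

Any other step takes place in a class with $r\ge2$ instances and an inner attribute. By (a), these instances avoid the ends of $W$. Their last attribute is then outer, so they have length at least 2. By (b), they are occurrences of an arc $uv$, and $r\le H+1$. The only inner attribute is that of $u$, and both its neighbors are present at class level. The step therefore costs $H^3$, against a charge of $rH^2$. It saves something only if $r=H+1$, and then it saves exactly $H^2$.

Let $F$ be the set of arcs all of whose $H+1$ occurrences are substituted matches. We have shown that

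$$\text{cost}\ \ge\ \Delta(0)-|F|H^2=\Delta(|F|).$$

A cost of at most $\Delta(k)$ thus forces $|F|\ge k$. By (c) and Rule 1, no vertex both ends an arc of $F$ and begins one. Let $S$ be the set of first letters of the arcs of $F$. Every arc of $F$ goes from $S$ to $V\setminus S$, so this cut has at least $k$ edges. ■

*Remark.* Cubic graphs serve only to bound $H$. For any simple graph of maximum degree $d\ge2$, take $H=2d-1$ and list its walks as in (1). The arc $uv$ then occurs $\deg u+\deg v\le 2d$ times. Append copies of each arc, each followed by a new letter, until it occurs $2d$ times. Properties (a)–(c) hold, so hardness on chains already follows from unweighted Max Cut with no degree restriction.

**Proof of Proposition 2:** By the previous proof, it suffices to build from a cubic graph $G$, in polynomial time, a word that satisfies (a)–(c) with $H=2$. We let the walks overlap, as in the classical construction of de Bruijn sequences.

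Let $D$ be the digraph whose nodes are the arcs of $G$, with an edge from $uv$ to $vw$ for each walk $uvw$. Every node has in-degree and out-degree 3, so each component of $D$ has an Euler circuit. In each component, choose a node $xy$ and delete the edge $xyx$ from the circuit. What remains is a trail that visits each node of the component exactly three times and repeats no edge. Write this trail as the word whose successive factors of length 2 are the nodes visited. Its factors of length 3 are then the edges traversed.

Let $T_1,\dots,T_c$ be the words obtained from the components, and set

$$W=z_0\,T_1\,z_1\cdots T_c\,z_c .$$

Property (a) is clear. Every arc occurs exactly three times. Any other factor of length at least 2 contains some $z_i$ or a walk, so it occurs once. This gives (b).

Property (c) holds for $uv$ and $vw$ whenever the walk $uvw$ was not deleted. For a deleted walk $xyx$, the walk $yxy$ belongs to the same component and was kept. It contains overlapping occurrences of $yx$ and $xy$, so (c) holds in this case too. ■

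## References

[1] J. Pearl, Probabilistic Reasoning in Intelligent Systems: Networks of Plausible Inference, Morgan Kaufmann, 1988.

[2] A. Pfeffer, Probabilistic reasoning for complex systems, Ph.D. thesis, Stanford University (2000).

[3] P.-H. Wuillemin, L. Torti, Structured probabilistic inference, International Journal of Approximate Reasoning 53 (2012) 946–968.

[4] L. Torti, C. Gonzales, P.-H. Wuillemin, Speeding-up structured probabilistic inference using pattern mining, International Journal of Approximate Reasoning 54 (2013) 900–918.

[5] J. Storer, T. Szymanski, Data compression via textual substitution, Journal of the ACM 29 (4) (1982) 928–951.

[6] M. Charikar, E. Lehman, D. Liu, R. Panigrahy, M. Prabhakaran, A. Sahai, A. Shelat, The smallest grammar problem, IEEE Transactions on Information Theory 51 (7) (2005) 2554–2576.

[7] V. Chvátal, C. Ebenegger, A note on line digraphs and the directed max-cut problem, Discrete Applied Mathematics 29 (1990) 165–170.

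[8] A. Jeż, Approximation of grammar-based compression via recompression, Theoretical Computer Science 592 (2015) 115–134.

[9] L. Kozma, J. Voderholzer, Theoretical analysis of Byte-Pair Encoding, in: Proc. of ESA'26, 2026. Extended version: arXiv:2411.08671.

[10] V. Kastreva, P. Whittington, D. Komm, T. Pimentel, Tokenisation is not in APX, arXiv:2611.34938 (2026), Section 4.2.

[11] M. Yannakakis, Node- and edge-deletion NP-complete problems, in: Proc. of STOC'78, 1978, pp. 253–264.

[12] P. Alimonti, V. Kann, Hardness of approximating problems on cubic graphs, in: Proc. of CIAC'97, Lecture Notes in Computer Science 1203, 1997.
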